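# Minimax Mean-Field Density Estimation When Only the Divergence of the Drift Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the mean-field density of a swarm and its gradient can be estimated when the drift is uncertain. The $N$ agents are independent diffusions with constant isotropic noise on the flat torus of dimension $n\ge2$. The drift and its divergence lie in balls of spatial Hölder regularity $\beta\ge0$ around nominal values, and are merely measurable in time. Put $s=\beta+2$. In the first part, we design a distributed filter whose recursion uses only the nominal divergence. Each agent carries one scalar and takes part in $O(\log N)$ rounds of local communication. If the drift error is divergence free, the mean squared $H^k$ error ($k=0,1$) at a fixed time is $O(N^{-2(s-k)/(2s+n-2)})$, with an extra factor $\log N$ when $(n,k)=(2,0)$. This is the exponent of kernel density estimation (KDE) with two dimensions removed. In the second part, we prove lower bounds, assuming that the nominal density at that time is not constant. No estimator has a better rate, even if it sees all trajectories. No linear filter with a predetermined gain improves on the KDE rate. If the divergence is as uncertain as the drift, no estimator of any kind does. We also obtain the minimax rate for every intermediate level of uncertainty in the divergence.

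## I. Introduction

Feedback laws for large swarms often require the density of the agents and its gradient. Zheng, Han and Lin [1] asked how the agents' dynamics can be used to estimate these quantities better than KDE does. They fed a kernel estimate into a Kalman filter for the Fokker–Planck equation, decentralized the filter by consensus, and gave input-to-state stability estimates in $H^1$. In their design every agent knows the entire drift field and solves an operator Riccati equation. A swarm that moves in wind or water does not know its drift exactly. We therefore ask how much can be gained over KDE under an uncertain drift, and which part of the model produces the gain.

From one snapshot of $N$ agents, a density of smoothness $s$ in dimension $n$ can be estimated with squared error $N^{-2s/(2s+n)}$, and no faster [2]. Della Maestra and Hoffmann [3] developed the corresponding theory for McKean–Vlasov systems. Their minimax statement for the density is restricted to the current snapshot, so it leaves open whether the past can help. Snapshot estimates of the density and its gradient also appear in [4]. Snapshots and trajectories are compared in [5] for a different target, the velocity of a deterministic flow.

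The past is known to help when the dynamics do not vary in time. For the invariant density of an ergodic diffusion, a time-averaged kernel estimate has a rate with $n-2$ in place of $n$, and a logarithmic factor in the plane. This goes back to Dalalyan and Reiß [6], and Amorino and Gloter [7] proved matching lower bounds. Their argument relies on the target staying fixed while it is averaged.

In summary, these improvements on KDE need either the exact drift or a time-invariant one. We show that the divergence of the drift suffices, however the drift varies in time. Each agent records the volume that it occupies, that is, the reciprocal of the density at its position. It updates this number using the divergence, and removes the effect of diffusion by a least-squares fit with its neighbors.

For independent agents with constant isotropic noise on the torus, our contribution has three parts:

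1. a distributed filter, with error bounds for the density and its gradient;
2. a matching lower bound for all estimators, at every level of uncertainty in the divergence;
3. a lower bound showing that linear filters, including the filter equation of [1] with any predetermined gain, cannot improve on the KDE rate.

The lower bounds require a nonconstant nominal density. In the plane, with bounded drift and bounded divergence, the best mean squared errors have the following orders.

| Drift error | Estimators | Density ($L^2$) | With gradient ($H^1$) |
|---|---|---|---|
| unknown divergence | all | $N^{-2/3}$ | $N^{-1/3}$ |
| divergence free | linear filters | $N^{-2/3}$ | $N^{-1/3}$ |
| divergence free | all | $N^{-1}\log N$ | $N^{-1/2}$ |

Several ingredients come from earlier work. Carrying a density along noiseless trajectories is Liouville's formula. Ratios of Fokker–Planck solutions are known to be backward martingales [8]. Computing iterated conditional expectations by regression is the idea of Longstaff and Schwartz [9], used here in the opposite direction of time. The lower bounds use Assouad's hypercube method [2] and a change-of-measure inequality in the style of Brown and Low [10]. To our knowledge, the filter, the minimax rates and the gap between linear and nonlinear filters are new.

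Section II collects preliminaries and Section III states the problems. Sections IV and V contain the filter and the lower bounds. Section VI discusses implementation, and Section VII concludes.

## II. Preliminaries

### A. Notations

Let $\Omega=\mathbb R^n/\mathbb Z^n$ with $n\ge2$, and fix $T\ge1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H^0=L^2(\Omega)$. The index $k$ is always $0$ or $1$.

For noninteger $\beta$, $C^\beta$ is the usual Hölder space. For integer $\beta$ it means $W^{\beta,\infty}$, so $C^0=L^\infty$. For a measurable function of $(x,t)$, put $|F|_\beta=\sup_t\|F(\cdot,t)\|_{C^\beta}$. The Hölder–Zygmund spaces $\mathcal Z^s$ and the kernels $K_a$ of bandwidth $a$ are recalled in Appendix A.

### B. Diffusions with bounded drift

Consider independent agents
$$dX_t^i=v(X_t^i,t)\,dt+\sqrt2\,dW_t^i,\qquad i=1,\dots,N,\tag{1}$$
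on $\Omega$, each with initial density $p_0$. For bounded measurable $v$, the law of (1) is unique, and we write $\mathbb E_v$ for its expectation. The density of each agent solves
$$\partial_tp=\Delta p-\nabla\cdot(vp).\tag{2}$$

On $\mathbb R^n$, the transition density over a time $\tau\le1$ lies between $c\tau^{-n/2}e^{-C|x-y|^2/\tau}$ and $C\tau^{-n/2}e^{-c|x-y|^2/\tau}$, with constants depending only on $n$ and $|v|_0$ [11]. Periodizing, we find that the transition density on $\Omega$ is at most $C\tau^{-n/2}$, and that
$$c\le p(x,t)\le C\qquad\text{for }t\ge\tfrac14.\tag{3}$$

**Lemma 1.** *Suppose $|v|_0\le C_0$, $|U|_0\le1$, $U=0$ for $t<T-\frac12$, and $N\int_0^T\|U(t)\|^2dt\le C_0$. Then every real function $Y$ of the $N$ trajectories on $[0,T]$ with $\mathbb E_vY^2<\infty$ satisfies*
$$|\mathbb E_{v+U}Y|\le C(\mathbb E_vY^2)^{1/2},$$
*where $C$ depends only on $n$ and $C_0$.*

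*Proof.* By Girsanov's theorem, the likelihood ratio of one trajectory is $L=\exp(\frac1{\sqrt2}\int U\cdot dW-\frac14\int|U|^2dt)$. Applying (3) to the drift $v+2U$,
$$\mathbb E_vL^2=\mathbb E_{v+2U}\exp\Big(\tfrac12\int_0^T|U(X_t,t)|^2dt\Big)\le1+C\int_0^T\|U(t)\|^2dt\le1+\frac CN.$$
The product of $N$ such ratios therefore has bounded second moment. Apply the Cauchy–Schwarz inequality. ∎

### C. Matrix concentration

**Lemma 2** ([12, Theorem 1.6]). *Let $A_i$ be independent centered $d\times d$ random matrices with $\|A_i\|\le L$. Suppose that $\sum_i\mathbb EA_iA_i^*$ and $\sum_i\mathbb EA_i^*A_i$ have norms at most $\sigma^2$. Then, for $x\ge0$,*
$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{\sigma^2+Lx/3}\Big).$$

## III. Problem formulation

Fix $\beta\ge0$ and put $s=\beta+2$. Let $\bar v$ be a nominal drift with divergence $g=\nabla\cdot\bar v$, and assume $|\bar v|_\beta+|g|_\beta\le M$. The true drift is an unknown element of
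$$\mathcal V(\epsilon,\eta)=\{v:\ |v-\bar v|_\beta\le\epsilon,\ \ |\nabla\cdot v-g|_\beta\le\eta\},$$
where $\epsilon\in(0,1]$ is fixed and $\eta\in[0,\epsilon]$ may depend on $N$.

An *estimator* is any measurable function $\hat p$ of the $N$ trajectories on $[0,T]$. For a given $p_0$, its risk is
$$R_k(\hat p)=\sup_{v\in\mathcal V(\epsilon,\eta)}\mathbb E_v\|\hat p-p(T)\|_{H^k}^2.$$

**Remark 1.** The case $\eta=0$ describes agents with a known control law in an unknown incompressible flow. The case $\beta=0$ requires only a bounded drift with bounded divergence, which the hypotheses of [1] imply. Unlike [1], we use periodic boundary conditions and constant isotropic noise.

Define the rates
$$\kappa_k=N^{-\frac{2(s-k)}{2s+n}},\qquad
r_k=\begin{cases}N^{-1}\log N,&(n,k)=(2,0),\\[2pt] N^{-\frac{2(s-k)}{2s+n-2}},&\text{otherwise.}\end{cases}$$

Let $S_{t,r}$ be the solution operator, from time $r$ to time $t$, of
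$$\partial_tz=\Delta z-\nabla\cdot(vz)+gz=\Delta z-v\cdot\nabla z+(g-\nabla\cdot v)z.\tag{4}$$
Given $t_0\in[T-\frac12,T)$, put
$$m(t)=S_{t,t_0}\mathbf 1,\qquad f=m/p.$$
If $\eta=0$, then $m\equiv1$ and $f=1/p$.

The next lemma is proved in Appendix B. Until the end of Section IV, constants depend only on $n,\beta,M$ and on the fixed functions $K,\Psi$ used in the filter.

**Lemma 3.** *Let $v\in\mathcal V(\epsilon,\eta)$.*

*(i) (Smoothing) For $0<\tau=t-r\le1$,*
$$\|S_{t,r}\phi\|_{H^k}+\|S_{t,r}^*\phi\|_{H^k}\le C\tau^{-k/2}\|\phi\|,\qquad \|S_{t,r}\phi\|_{H^k}\le C\tau^{-n/4-k/2}\|\phi\|_{L^1}.$$

*(ii) (Regularity) The function $p$ on $[T-\frac12,T]$, and the functions $m,f$ on $[t_0,T]$, take values in $[c,C]$, are bounded by $C$ in $\mathcal Z^s$, and are $\frac12$-Hölder in time with constant $C$. Moreover, $\nabla p$ is jointly continuous there, and $\|m(T)-\mathbf 1\|_{\mathcal Z^s}\le C\eta$.*

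*(iii) (Perturbation) Let $\bar p$ solve (2) with drift $\bar v$ and the same $p_0$. If $v=\bar v$ before time $T-\frac12$, then*
$$|p-\bar p|_1\le C\big(|v-\bar v|_0+|\nabla\cdot v-g|_0\big).$$

Let $\mu_t=\frac1N\sum_i\delta_{X_t^i}$. By (ii) and Appendix A, the kernel estimate $K_a*\mu_T$ with $a=N^{-1/(2s+n)}$ has risk at most $C\kappa_k$. This is the rate to beat.

**Problem 1** (Distributed estimation). Estimate $p(T)$ and its gradient at a rate faster than $\kappa_k$, using only local communication.

**Problem 2** (Fundamental limits). Find the smallest possible order of $R_k$, among all estimators and among linear filters.

## IV. Distributed density estimation

### A. The volume filter

For one agent, put $E_{r,t}=\exp\int_r^tg(X_\sigma,\sigma)\,d\sigma$. The Feynman–Kac formula for (4) reads
$$\mathbb E\big[E_{r,t}\,\phi(X_r)\psi(X_t)\big]=\langle S_{t,r}(p(r)\phi),\psi\rangle.\tag{5}$$
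For $\phi=f(r)$, the right side equals $\langle m(t),\psi\rangle=\mathbb E[f(X_t,t)\psi(X_t)]$. The Markov property then gives
$$\mathbb E\big[E_{r,t}f(X_r,r)\,\big|\,X_\sigma,\ \sigma\ge t\big]=f(X_t,t),\qquad t_0\le r\le t\le T.\tag{6}$$
Thus $f(t)$ is a regression function, and the regression noise is only of size $\sqrt{t-r}$. The filter applies (6) over shorter and shorter intervals.

Choose $h=2^{-J}$ with $h\le N^{-1/(2s+n-2)}<2h$, and divide $\Omega$ into cubic cells of side $h$. Let $\mathcal W$ be the space of functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cell. The communication times are
$$t_j=T-\tfrac12(4^{-j}-4^{-J}),\qquad j=0,\dots,J.$$

*Initialization.* At time $t_0$, compute $\hat f_0\in\mathcal W$ from
$$\frac1N\sum_i\hat f_0(X_{t_0}^i)\,\phi(X_{t_0}^i)=\int_\Omega\phi\,dx\qquad\text{for all }\phi\in\mathcal W.\tag{7}$$

*Update.* At time $t_{j-1}$, agent $i$ sets $w^i=\hat f_{j-1}(X^i_{t_{j-1}})$. It then integrates $\dot w^i=g(X_t^i,t)w^i$ until time $t_j$, when the agents compute
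$$\hat f_j=\arg\min_{\phi\in\mathcal W}\sum_i\big(\phi(X_{t_j}^i)-w^i\big)^2.\tag{8}$$
Both (7) and (8) split into one linear system per cell. In a cell whose system is singular, we use the zero polynomial.

*Output.* Fix $\Psi\in C_c^\infty(\mathbb R)$ with $\Psi(z)=1/z$ on the interval $[c,C]$ of Lemma 3(ii). Put $\check p=\Psi(\hat f_J)$ and
$$\hat p=K_h*\check p+K_b*(\mu_T-\check p),\qquad b=(N\eta^2)^{-1/(2s+n)}.\tag{9}$$
The second term corrects for the error in the divergence. It is omitted if $N\eta^2\le1$, and in particular if $\eta=0$. When it is present, $h\le b<1$.

### B. Error bounds

Put $\ell_j=2^{-j}$, $f_j=f(t_j)$ and $S_{j,l}=S_{t_j,t_l}$. Note that $t_j-t_l\asymp\ell_l^2$ for $l<j$. Also put
$$\nu=(Nh^n)^{-1/2}\asymp h^{s-1}.$$
Then $r_1\asymp\nu^2$ and $ch^{2s}\le r_0\le CJh^{2s}$.

Let $\Pi$ be the orthogonal projection of $L^2$ onto $\mathcal W$. The Poincaré inequality on each cell gives
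$$\|(I-\Pi)\phi\|\le Ch\|\phi\|_{H^1}.\tag{10}$$
Let $D_x\in\mathcal W$ represent evaluation at $x$, so that $\langle D_x,\phi\rangle=\phi(x)$ for $\phi\in\mathcal W$. It is supported in one cell. By scaling, $\|D_x\|^2\le Ch^{-n}$ and $\|D_x\|_{L^1}\le C$.

Write $E_j^i$ for the factor $E_{t_{j-1},t_j}$ of agent $i$. For bounded $\phi$, define
$$\hat{\mathcal G}_j\phi=\frac1N\sum_i\phi(X_{t_j}^i)D_{X_{t_j}^i},\qquad
\hat{\mathcal H}_j\phi=\frac1N\sum_iE_j^i\,\phi(X_{t_{j-1}}^i)D_{X_{t_j}^i}.$$
Equations (7) and (8) become $\hat{\mathcal G}_0\hat f_0=\mathbf 1$ and $\hat{\mathcal G}_j\hat f_j=\hat{\mathcal H}_j\hat f_{j-1}$. By (5), the means of these operators are
$$\mathcal G_j\phi=\Pi(p(t_j)\phi),\qquad \mathcal H_j\phi=\Pi S_{j,j-1}(p(t_{j-1})\phi).$$
By (3), the restriction of $\mathcal G_j$ to $\mathcal W$ has an inverse $\mathcal G_j^{-1}$ of norm at most $C$.

The noise entering the rounds is
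$$\xi_0=\mathbf 1-\hat{\mathcal G}_0f_0,\qquad \xi_j=\hat{\mathcal H}_jf_{j-1}-\hat{\mathcal G}_jf_j\quad(j\ge1).$$

**Lemma 4.** *Each $\xi_j$ is an average of $N$ independent, identically distributed centered vectors, one for each agent. For $0\le j\le J$,*
$$\mathbb E\|\xi_j\|^2\le C\ell_j^2\nu^2,\qquad \mathbb E\Big\|\sum_{l<j}S_{j,l}\xi_l\Big\|_{H^k}^2\le Cr_k.$$

*Proof.* For $j\ge1$ we have $\xi_j=\frac1N\sum_iZ_j^iD_{X_{t_j}^i}$, where
$$Z_j^i=E_j^if_{j-1}(X_{t_{j-1}}^i)-f_j(X_{t_j}^i).$$
By (6), $Z_j^i$ has mean zero given all trajectories from time $t_j$ onward. The function $f$ is Lipschitz in space and $\frac12$-Hölder in time, and $|E_j^i-1|\le C\ell_j^2$. Hence $\mathbb E(Z_j^i)^2\le C\ell_j^2$.

The vector $\xi_0$ is centered because $\mathcal G_0f_0=\Pi m(t_0)=\mathbf 1$. It is the centered version of an average of the same form, with bounded coefficients. The first estimate now follows from $\|D_x\|^2\le Ch^{-n}$.

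Lemma 3(i) gives $\|S_{j,l}D_x\|_{H^k}^2\le C\ell_l^{-n-2k}$ for $l<j$. Therefore
$$\mathbb E\|S_{j,l}\xi_l\|_{H^k}^2\le C\ell_l^{2-n-2k}/N.$$
If $l'>l\ge1$, then $\xi_{l'}$ depends only on the trajectories from time $t_l$ onward. The terms with $l\ge1$ are thus orthogonal in mean square. Treating $l=0$ by the triangle inequality, we obtain the bound $\frac CN\sum_{l<J}\ell_l^{2-n-2k}\le Cr_k$. ∎

The same agents are used in every round, so the empirical operators are correlated with the noise. The next lemma controls this dependence.

**Lemma 5.** *Let $\mathcal D$ be any of the operators $\hat{\mathcal G}_l-\mathcal G_l$ and $\hat{\mathcal H}_l-\mathcal H_l$. For large $N$:*

*(i) $\mathbb E\|\mathcal D\phi\|^2\le C\nu^2\|\phi\|^2$ for every deterministic bounded $\phi$.*

*(ii) There is an event $\mathcal E$ of probability at least $1-N^{-2}$ on which all these operators have norm at most $\delta=C\nu\sqrt{\log N}$ on $\mathcal W$.*

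*(iii) $\mathbb E\|\mathcal D\mathcal G_j^{-1}\xi_j\|^2\le C\ell_j^2\nu^4$ for every $j$.*

*Proof.* Write $\mathcal D=\frac1N\sum_iA_i$. Each $A_i$ is the centered version of an operator $\phi\mapsto E\phi(X')D_X$. Here $E$ is bounded and $X,X'$ have bounded densities. The adjoint of that operator on $\mathcal W$ is $\psi\mapsto E\psi(X)D_{X'}$. Consequently, for bounded $\phi$ and for $\psi\in\mathcal W$,
$$\|A_i\|_{\mathcal W\to\mathcal W}\le Ch^{-n},\quad \mathbb E\|A_i\phi\|^2\le Ch^{-n}\|\phi\|^2,\quad \mathbb E\|A_i^*\psi\|^2\le Ch^{-n}\|\psi\|^2.\tag{11}$$
This proves (i). For (ii), apply Lemma 2 to $A_i/N$ with $L,\sigma^2\le C\nu^2$ and $d\le CN$, and take a union bound over the $2J+1$ operators.

For (iii), write $\mathcal G_j^{-1}\xi_j=\frac1N\sum_iY_i$. The pairs $(A_i,Y_i)$ are independent and identically distributed, both components are centered, and $V:=\mathbb E\|Y_1\|^2\le C\ell_j^2h^{-n}$. Two terms of the form $A_iY_{i'}$ with $i\ne i'$ are orthogonal unless they involve the same two agents. Hence
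$$\mathbb E\Big\|\sum_{i\ne i'}A_iY_{i'}\Big\|^2\le2N^2\,\mathbb E\|A_1Y_2\|^2\le CN^2h^{-n}V.$$
The last bound in (11) gives
$$\|\mathbb EA_1Y_1\|^2=\sup_{\psi\in\mathcal W,\ \|\psi\|=1}\big(\mathbb E\langle Y_1,A_1^*\psi\rangle\big)^2\le Ch^{-n}V.$$
Together with the first bound in (11), this yields
$$\mathbb E\Big\|\sum_iA_iY_i\Big\|^2\le CN^2h^{-n}V+CNh^{-2n}V.$$
Divide by $N^4$ and use $h^{-n}\le N$. ∎

**Theorem 1** (Upper bound). *In the setting of Section III, there are constants $C,N_0$, independent of $p_0,T,\epsilon,\eta$, such that the filter (7)–(9) satisfies*
$$R_k(\hat p)\le C\Big(r_k+\eta^{\frac{2(n+2k)}{2s+n}}\kappa_k\Big),\qquad k=0,1,\quad N\ge N_0.$$

*Proof.* Write $[F]_k=(\mathbb E\,1_{\mathcal E}\|F\|_{H^k}^2)^{1/2}$ and $[F]=[F]_0$. Since $\delta\to0$, the operators $\hat{\mathcal G}_j$ are invertible on $\mathcal W$ on the event $\mathcal E$, and $\hat{\mathcal G}_j^{-1},\hat{\mathcal H}_j$ are bounded there. All quantities below are therefore finite.

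*Step 1: the error equation.* Put $e_j=\hat f_j-f_j$, $y_j=p(t_j)e_j$, $u_0=0$ and $u_j=S_{j,j-1}y_{j-1}$. On $\mathcal E$, the filter equations give $\hat{\mathcal G}_je_j=\hat{\mathcal H}_je_{j-1}+\xi_j$. Equivalently,
$$\Pi y_j=\Pi u_j+\xi_j+\rho_j,\qquad \rho_j:=(\hat{\mathcal H}_j-\mathcal H_j)e_{j-1}-(\hat{\mathcal G}_j-\mathcal G_j)e_j.\tag{12}$$
The terms containing $e_{j-1}$ are absent when $j=0$. With $\omega_j=(I-\Pi)(y_j-u_j)$, we obtain
$$y_j=u_j+\xi_j+\rho_j+\omega_j,\qquad u_j=\sum_{l<j}S_{j,l}(\xi_l+\rho_l+\omega_l).\tag{13}$$

Let $f_j+d_j$ be the projection of $f_j$ onto $\mathcal W$ in $L^2(p(t_j)dx)$. Then $d_j$ is deterministic and $\Pi(p(t_j)d_j)=0$. Lemma 3(ii) and Appendix A give $\|d_j\|\le Ch^s$. Since $e_j-d_j\in\mathcal W$,
$$e_j=\mathcal G_j^{-1}\Pi y_j+d_j=\mathcal G_j^{-1}\xi_j+\mathcal G_j^{-1}(\Pi u_j+\rho_j)+d_j.\tag{14}$$

*Step 2: the projection errors.* Put $\Lambda=h^s+\sum_j[\rho_j]$. The density $p(t_j)$ is within $Ch$ of a constant on each cell. Hence $\|(I-\Pi)(p(t_j)\phi)\|\le Ch\|\phi\|$ for $\phi\in\mathcal W$. With (10) and (14), this gives
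$$\|\omega_j\|\le C\big(h\|\Pi y_j\|+h^s+h\|u_j\|_{H^1}\big).$$
Using (12) and $h[\xi_j]\le Ch\nu\le Ch^s$, we find
$$[\omega_j]\le C(\Lambda+h[u_j]_1).$$
Now (13), Lemma 4 and Lemma 3(i) yield
$$h[u_j]_1\le Ch^s+C\sum_{l<j}\frac h{\ell_l}\big([\rho_l]+[\omega_l]\big)\le C\Lambda+C\sum_{l<j}\frac h{\ell_l}\,h[u_l]_1.$$
Since $\sum_{l<J}h/\ell_l\le1$, the discrete Gronwall inequality gives
$$h[u_j]_1+[\omega_j]\le C\Lambda.\tag{15}$$

The function $\omega_l$ is orthogonal to $\mathcal W$. By (10) and the bound on $S^*$, for $l<j$,
$$\|S_{j,l}\omega_l\|=\sup_{\|\phi\|=1}\langle\omega_l,(I-\Pi)S_{j,l}^*\phi\rangle\le C\frac h{\ell_l}\|\omega_l\|.$$
Using (13) and Lemma 4 again, we obtain
$$[u_j]\le C(r_0^{1/2}+\Lambda).\tag{16}$$

*Step 3: closing the estimate.* Apply parts (iii), (ii) and (i) of Lemma 5 to the three terms on the right of (14):
$$[\mathcal De_j]\le C\ell_j\nu^2+C\delta\big([u_j]+[\rho_j]\big)+C\nu h^s.$$
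Each $\rho_j$ consists of at most two terms of this form. Summing over $j$ and using (16),
$$\Lambda\le h^s+C\nu^2+CJ\delta\,(r_0^{1/2}+\Lambda).$$
Here $\nu^2\asymp h^{2s-2}\le h^s$, because $s\ge2$. Also $r_0^{1/2}\le CJ^{1/2}h^s$ and $J^{3/2}\delta\to0$. Hence $\Lambda\le Ch^s$ for large $N$.

Put $e'=u_J/p(T)$ and $e''=e_J-e'$. From (13), (15), (16) and $[\xi_J]\le Ch\nu$, we conclude that
$$[e']_k\le Cr_k^{1/2},\qquad [e'']\le Ch^s.$$

*Step 4: the output.* Put $p^\circ=\Psi(f_J)=p(T)/m(T)$ and write
$$\check p-p^\circ=\big(\Psi(f_J+e')-\Psi(f_J)\big)+\big(\Psi(f_J+e'+e'')-\Psi(f_J+e')\big).$$
Since $\Psi'$, $\Psi''$ and $\nabla f_J$ are bounded, the first term has $H^k$ norm at most $C\|e'\|_{H^k}$. The second has $L^2$ norm at most $C\|e''\|$. For $h\le a\le1$, convolution with $K_a$ is bounded on $H^k$ and maps $L^2$ to $H^k$ with norm at most $Ch^{-k}$. Since $\check p$ is always bounded,
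$$\mathbb E\|K_a*(\check p-p^\circ)\|_{H^k}^2\le C\big(r_k+h^{2(s-k)}+h^{-2}N^{-2}\big)\le Cr_k.\tag{17}$$
The term $h^{-2}N^{-2}$ accounts for the complement of $\mathcal E$.

Let $q=p(T)-p^\circ$. Lemma 3(ii) gives $\|p^\circ\|_{\mathcal Z^s}\le C$ and $\|q\|_{\mathcal Z^s}\le C\eta$. If $N\eta^2\le1$, then
$$\hat p-p(T)=K_h*(\check p-p^\circ)+(K_h*p^\circ-p^\circ)-q.$$
By (17) and (22), the risk is at most $C(r_k+\eta^2)\le Cr_k$. Otherwise,
$$\hat p-p(T)=(K_h-K_b)*(\check p-p^\circ)+(K_h*p^\circ-p^\circ)+K_b*(\mu_T-p(T))+(K_b*q-q).$$
By (17) and (22), the risk is at most $C(r_k+N^{-1}b^{-n-2k}+\eta^2b^{2(s-k)})$. The last two terms both equal $\eta^{2(n+2k)/(2s+n)}\kappa_k$. ∎

**Remark 2.** The noise of round $l$ has amplitude $\ell_l$, and diffusion then smooths it over a distance $\ell_l$. Its contribution to the squared $L^2$ error is at most of order $\ell_l^{2-n}/N$. This explains the gain of two dimensions. In the plane the bound is the same for every round, which produces the logarithm.

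## V. Lower bounds

In this section $p_0$ is fixed and may be known to the estimator. We assume that

**(A)** the nominal density $\bar p(\cdot,T)$ is not constant.

Some such condition is needed: if $p_0=\mathbf 1$, $g=0$ and $\eta=0$, then $p\equiv1$ for every admissible drift. Constants may now also depend on $\bar v,p_0,T,\epsilon$, but never on $N$ or $\eta$.

### A. A family of drift errors

By (A), there is a point $x_0$ with $\mathbf a=\nabla\bar p(x_0,T)\ne0$. Let $\mathbf a^\perp$ be a unit vector orthogonal to $\mathbf a$. Fix a nonzero $\psi_0\in C_c^\infty((0,1)^n)$, and put $\psi=\partial_1\psi_0$ and $\Phi(\cdot,\sigma)=e^{\sigma\Delta}\psi$ on $\mathbb R^n$. Fix also a nonzero $\zeta\ge0$ in $C_c^\infty((0,1)^n\times(1,2))$. With $\chi=\zeta\,\mathbf a^\perp\cdot\nabla\Phi$, define
$$U^{\rm sol}=(\mathbf a^\perp\cdot\nabla\chi)\,\mathbf a-(\mathbf a\cdot\nabla\chi)\,\mathbf a^\perp,\qquad U^{\rm pot}=\nabla(\zeta\Delta\Phi).$$
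The first field is divergence free. Integration by parts gives
$$\iint\Phi\,U^{\rm sol}\cdot\mathbf a=-|\mathbf a|^2\iint\zeta(\mathbf a^\perp\cdot\nabla\Phi)^2,\qquad \iint\Phi\,\nabla\cdot U^{\rm pot}=\iint\zeta(\Delta\Phi)^2.\tag{18}$$
Both integrals are nonzero. Indeed, for each $\sigma>0$, the functions $\mathbf a^\perp\cdot\nabla\Phi$ and $\Delta\Phi$ are real analytic and have nonzero Fourier transforms.

Let $U$ be one of these two fields. For a dyadic cube $Q=x_Q+[0,\ell)^n$ with $\ell\le\frac12$, and an amplitude $\alpha_Q>0$, put
$$U_Q(x,t)=\alpha_QU\Big(\frac{x-x_Q}\ell,\frac{T-t}{\ell^2}\Big),\qquad \psi_Q(x)=\ell^{-n/2}\psi\Big(\frac{x-x_Q}\ell\Big).$$
The fields $U_Q$ have disjoint space-time supports, even for cubes of different sizes. They satisfy
$$|U_Q|_\beta\le C\alpha_Q\ell^{-\beta},\qquad |\nabla\cdot U_Q|_\beta\le C\alpha_Q\ell^{-\beta-1},\qquad \iint|U_Q|^2\le C\alpha_Q^2\ell^{n+2}.\tag{19}$$

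Given $\gamma>0$ and a dyadic cube $Q_0\ni x_0$, call a finite family $\mathcal Q$ of dyadic subcubes of $Q_0$ *admissible* if
$$|U_Q|_\beta\le\gamma\epsilon\quad\text{and}\quad|\nabla\cdot U_Q|_\beta\le\gamma\eta\qquad\text{for all }Q\in\mathcal Q.$$
For $\theta\in\{0,1\}^{\mathcal Q}$, let $v_\theta=\bar v+\sum_Q\theta_QU_Q$, with density $p_\theta$ and expectation $\mathbb E_\theta$. Since the supports are disjoint, $v_\theta\in\mathcal V(\epsilon,\eta)$ when $\gamma$ is small.

A *$Q$-pair* is a pair $(\theta,\theta')$ with $\theta_Q=0$, $\theta'_Q=1$ and all other coordinates equal. Put $\Gamma_Q=\alpha_Q\ell^{n/2+2}$ if $U=U^{\rm sol}$, and $\Gamma_Q=\alpha_Q\ell^{n/2+1}$ if $U=U^{\rm pot}$.

**Lemma 6.** *One can choose $\gamma$, $Q_0$ and $c>0$ so that every $Q$-pair of every admissible family satisfies*
$$|\langle p_{\theta'}(T)-p_\theta(T),\psi_Q\rangle|\ge c\,\Gamma_Q.$$

*Proof.* Let $\phi(x,t)=\mathbb E_\theta[\psi_Q(X_T)\mid X_t=x]$. Duhamel's formula for (2) gives
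$$\langle p_{\theta'}(T)-p_\theta(T),\psi_Q\rangle=-\iint\phi\,\nabla\cdot(U_Qp_{\theta'})\,dx\,dt.$$
Write $o(1)$ for quantities that tend to zero with $\gamma$ and the side of $Q_0$, uniformly over families and pairs. By Lemma 3(ii) and (iii), on the support of $U_Q$,
$$p_{\theta'}=\bar p(x_0,T)+o(1),\qquad \nabla p_{\theta'}=\mathbf a+o(1).$$

On this support $T-t\le2\ell^2$, so the drift displaces an agent by at most $C\ell^2$ before time $T$. The Lipschitz constant of $\psi_Q$ is $O(\ell^{-n/2-1})$, and its periodic copies contribute only Gaussian tails. Hence
$$\phi(x,t)=\ell^{-n/2}\Big(\Phi\Big(\frac{x-x_Q}\ell,\frac{T-t}{\ell^2}\Big)+O(\ell)\Big).$$
After a change of variables, $\iint\phi\,\nabla\cdot(U_Qp_{\theta'})$ equals
$$\Gamma_Q\Big(\iint\Phi\,U^{\rm sol}\cdot\mathbf a+o(1)\Big)\qquad\text{or}\qquad\Gamma_Q\Big(\bar p(x_0,T)\iint\Phi\,\nabla\cdot U^{\rm pot}+o(1)\Big)$$
in the two cases. The claim follows from (18). ∎

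Fix such $\gamma$ and $Q_0$.

**Lemma 7.** *Let $\mathcal Q$ be admissible and let $\hat p$ have finite risk. Suppose that, for every $Q\in\mathcal Q$ and every $Q$-pair, the statistic $Y=\langle\hat p-p_\theta(T),\psi_Q\rangle$ satisfies*
$$|\mathbb E_{\theta'}Y|\le C(\mathbb E_\theta Y^2)^{1/2}.\tag{20}$$
*Then $R_0(\hat p)\ge c\sum_Q\Gamma_Q^2$. If all the cubes have side $\ell$, then also $R_1(\hat p)\ge c\,\ell^{-2}\sum_Q\Gamma_Q^2$.*

*Proof.* Let $Y'=\langle\hat p-p_{\theta'}(T),\psi_Q\rangle$. By Lemma 6 and (20),
$$c\,\Gamma_Q\le|\mathbb E_{\theta'}Y|+|\mathbb E_{\theta'}Y'|\le C(\mathbb E_\theta Y^2)^{1/2}+(\mathbb E_{\theta'}Y'^2)^{1/2}.$$
The $Q$-pairs partition $\{0,1\}^{\mathcal Q}$. The average over $\theta$ of $\mathbb E_\theta\langle\hat p-p_\theta(T),\psi_Q\rangle^2$ is therefore at least $c\,\Gamma_Q^2$.

It remains to sum over $Q$. If $Q'\subset Q$ has side $2^{-j}$ times that of $Q$, then $|\langle\psi_Q,\psi_{Q'}\rangle|\le C2^{-j(n/2+1)}$, because $\psi$ is Lipschitz and has mean zero. Disjoint cubes give orthogonal functions. Schur's test with weights $|Q|^{1/2}$ shows that the Gram matrix is bounded, so
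$$\sum_Q\langle z,\psi_Q\rangle^2\le C\|z\|^2.$$
For cubes of a single side $\ell$, integration by parts using $\psi=\partial_1\psi_0$ gives $\sum_Q\langle z,\psi_Q\rangle^2\le C\ell^2\|\nabla z\|^2$. Apply these bounds to $z=\hat p-p_\theta(T)$. ∎

### B. Arbitrary estimators

**Theorem 2** (Optimality). *In the setting of Section III, assume (A). There are $c>0$ and $N_0$ such that, for $N\ge N_0$, $\eta\in[0,\epsilon]$ and $k=0,1$, every estimator satisfies*
$$R_k(\hat p)\ge c\Big(r_k+\eta^{\frac{2(n+2k)}{2s+n}}\kappa_k\Big).$$

*Proof.* We may assume that the risk is finite. Take $\alpha_Q=c_*(N\ell^{n+2})^{-1/2}$, where $c_*>0$ is a small constant. By (19) and Lemma 1, condition (20) holds for every admissible family with these amplitudes.

*The first term.* Use $U^{\rm sol}$ and cubes of side $\ell\ge h$. Then
$$\alpha_Q\ell^{-\beta}=c_*(N\ell^{2s+n-2})^{-1/2}\le Cc_*,$$
so the family is admissible for small $c_*$, even when $\eta=0$. Moreover $\Gamma_Q^2=c_*^2\ell^2/N$. Let $\ell_*$ be the side of $Q_0$, which contains $(\ell_*/\ell)^n$ dyadic cubes of side $\ell$.

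For $k=0$, use all dyadic sides between $h$ and $\ell_*$. Lemma 7 gives
$$R_0(\hat p)\ge\frac cN\sum_{h\le\ell\le\ell_*}\ell^{2-n}\ge c\,r_0.$$
For $k=1$, use the side $h$ alone. Lemma 7 gives $R_1(\hat p)\ge ch^{-n}/N\ge c\,r_1$.

*The second term.* For $\eta>0$ it equals $N^{-1}b^{-n-2k}$, with $b$ as in (9). If $b>\ell_*$, it is at most $C/N\le Cr_k$, and we are done.

Otherwise, use $U^{\rm pot}$ and all dyadic subcubes of $Q_0$ of side $\ell\in(b/2,b]$. Then
$$\alpha_Q\ell^{-\beta-1}=c_*(N\ell^{2s+n})^{-1/2}\le Cc_*\eta,$$
so the family is admissible for small $c_*$. Now $\Gamma_Q^2=c_*^2/N$, and Lemma 7 gives $R_k(\hat p)\ge cN^{-1}b^{-n-2k}$. ∎

**Remark 3.** The second part of the proof uses only gradient fields. When $\eta=\epsilon$, the KDE rate therefore remains optimal even if the entire divergence-free component of the drift is revealed.

### C. Linear filters

Call an estimator a *linear filter* if
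$$\hat p=F_0+\sum_{i=1}^N\int_{[0,T]}F_i(X_t^i,t)\,\lambda(dt).\tag{21}$$
Here $F_0\in H^k$, the $F_i$ are bounded measurable $H^k$-valued functions, and $\lambda$ is a finite measure. These objects may depend on $N,\bar v,p_0$, but not on the data or on the unknown drift.

This class contains KDE and its time averages. By variation of constants, it also contains the filter equation of [1],
$$\dot{\hat p}=\bar{\mathcal A}(t)\hat p+\mathcal K(t)\big(p_{\rm KDE}(t)-\hat p\big),\qquad \hat p(0)=p_{\rm KDE}(0),$$
where $\bar{\mathcal A}$ is the nominal Fokker–Planck operator. The smooth kernel, the bandwidth and the bounded gain $\mathcal K$ may be chosen arbitrarily in advance.

**Theorem 3** (Limit of linear filtering). *In the setting of Section III, assume (A). There are $c>0$ and $N_0$ such that, for $N\ge N_0$ and $k=0,1$, every linear filter satisfies $R_k(\hat p)\ge c\,\kappa_k$. This holds even if $\eta=0$.*

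*Proof.* Use $U^{\rm sol}$ and all dyadic subcubes of $Q_0$ of one side $\ell\asymp N^{-1/(2s+n)}$. Take $\alpha_Q=c_*\ell^\beta$. The family is admissible for small $c_*$, and $\Gamma_Q^2=c_*^2\ell^{2s+n}\ge c/N$.

The field $U_Q$ is now too large for Lemma 1. We replace it by a smaller field that produces the same densities. For a $Q$-pair, put
$$\tilde U(x,t)=\Big(1-\frac{p_{\theta'}(x_Q,t)}{p_{\theta'}(x,t)}\Big)U_Q(x,t).$$
Then
$$(v_\theta+\tilde U)\,p_{\theta'}=v_{\theta'}p_{\theta'}-p_{\theta'}(x_Q,t)\,U_Q,$$
and the last term is divergence free. Thus $p_{\theta'}$ also solves (2) with the bounded drift $v_\theta+\tilde U$. By uniqueness, the drifts $v_{\theta'}$ and $v_\theta+\tilde U$ give the same density at every time.

The expectation of (21) depends only on these densities. Hence $\mathbb E_{\theta'}Y=\mathbb E_{v_\theta+\tilde U}Y$ for the statistic $Y$ of Lemma 7.

By Lemma 3(ii), $|\tilde U|\le C\ell|U_Q|$. Therefore
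$$N\iint|\tilde U|^2\le CN\ell^{2\beta+n+4}=CN\ell^{2s+n}\le C.$$
Lemma 1, applied to $\tilde U$, proves (20). Lemma 7 now gives $R_k(\hat p)\ge cN^{-1}\ell^{-n-2k}\ge c\,\kappa_k$. ∎

Combining Theorems 1–3 with the KDE bound of Section III, we obtain the following.

**Corollary 1.** *In the setting of Section III, assume (A). For large $N$ and $k=0,1$, uniformly in $\eta\in[0,\epsilon]$,*
$$\inf_{\hat p}R_k(\hat p)\asymp r_k+\eta^{\frac{2(n+2k)}{2s+n}}\kappa_k,\qquad \inf_{\hat p\ \mathrm{linear}}R_k(\hat p)\asymp\kappa_k.$$
*In particular, some estimator has risk $o(\kappa_k)$ if and only if $\eta\to0$.*

**Remark 4.** An eddy of size $\ell$ changes the density in the same way as a compressing field that is weaker by a factor of order $\ell$. The mean of a linear filter cannot distinguish the two. The volume filter uses the knowledge that no such compression took place. The suboptimal filters of [1] have data-dependent gains, so they are subject to Theorem 2 but are not covered by Theorem 3.

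## VI. Implementation

In each of the $J+1=O(\log N)$ rounds, an agent sends its position and at most one scalar to the agents in its cell. These lie within distance $\sqrt n\,h$, and their expected number is of order $Nh^n$. The agent then solves a linear system whose size does not depend on $N$. For $n=2$ and $\beta=0$, it is a $6\times6$ system.

The agents must know $N,\beta,\eta,M$, the schedule and the grid. Beyond this, each needs only the values of $g$ along its own path. The values $\hat p(x)$ and $\nabla\hat p(x)$ depend on the last messages of the agents within distance $O(h)$ of $x$, or $O(b)$ if the correction in (9) is present. With that communication range in the last round, each agent obtains the estimate near its own position. Unlike the local filters of [1], it does not hold a copy of the whole density.

The filter can also run indefinitely. The proof of Theorem 1 uses the schedule only through $t_0\ge T-\frac12$, $t_J=T$ and $t_j-t_l\asymp4^{-l}$ for $l<j$. Let each agent keep one scalar per level. Perform round $j$ at every multiple of $4^{-j-1}$, using for $j\ge1$ the latest strictly earlier round $j-1$. The bound of Theorem 1 then holds at every multiple $T\ge1$ of $h^2/4$.

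## VII. Conclusion

We found the minimax rates for the density and its gradient under an uncertain drift, for independent agents with constant isotropic noise on the torus and a nonconstant nominal density. Knowledge of the divergence removes exactly two dimensions from the KDE exponent, and a distributed filter with one scalar per agent attains the resulting rate. Linear filters cannot improve on the KDE rate, and neither can any estimator when the uncertainty in the divergence stays fixed.

The results are asymptotic in $N$, and we have not optimized the constants or tested the filter numerically. Reflecting boundaries, state-dependent noise, and closed loops in which the estimate changes the drift remain open.

## Appendices

### A. Hölder–Zygmund spaces and kernel estimates

Write $\mathcal Z^\alpha=B^\alpha_{\infty,\infty}(\Omega)$. We use the following standard facts [13], [14].

- For $0\le\alpha'<\alpha$, one has $C^\alpha\subset\mathcal Z^\alpha\subset C^{\alpha'}$. Also $L^\infty\subset\mathcal Z^0$.
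- The space $\mathcal Z^s$ is closed under products, and under reciprocals of functions bounded away from zero, with the corresponding norm bounds.
- On a cube of side $h$, every $\phi\in\mathcal Z^s$ is uniformly within $Ch^s\|\phi\|_{\mathcal Z^s}$ of a polynomial of degree at most $\lfloor s\rfloor$.

Fix $K\in C_c^\infty(\mathbb R^n)$ with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. For $0<a\le1$, let $K_a$ be the periodization of $a^{-n}K(\cdot/a)$. Then
$$\|K_a*\phi-\phi\|_{H^k}\le Ca^{s-k}\|\phi\|_{\mathcal Z^s},\qquad \mathbb E\|K_a*(\mu_T-p(T))\|_{H^k}^2\le\frac{C}{Na^{n+2k}}.\tag{22}$$
The first bound follows from polynomial approximation of $\phi$ and $\nabla\phi$. The second follows from independence and $\|K_a\|_{H^k}^2\le Ca^{-n-2k}$.

### B. Proof of Lemma 3

Equation (2), equation (4), and the time-reversed adjoint of (4) all have the form
$$\partial_tz=\Delta z+B\cdot\nabla z+Vz+F,\qquad |B|_\beta+|V|_\beta\le C,\tag{23}$$
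with $F=0$. Recall that $\|\nabla e^{\tau\Delta}\|_{L^q\to L^q}\le C\tau^{-1/2}$. Duhamel's formula and the singular Gronwall inequality give, for $q\in\{2,\infty\}$ and $0<t-r\le1$,
$$\|z(t)\|_{W^{k,q}}\le C(t-r)^{-k/2}\|z(r)\|_{L^q}+C\sup_\sigma\|F(\sigma)\|_{L^q}.\tag{24}$$

(i) The first estimate is (24) with $q=2$. By the Feynman–Kac formula, the kernel of $S_{t,r}$ is nonnegative and at most $e^M$ times the transition density. Hence $S_{t,r}$ is bounded on $L^1$ and maps $L^1$ to $L^\infty$ with norm at most $C\tau^{-n/2}$. It therefore maps $L^1$ to $L^2$ with norm at most $C\tau^{-n/4}$. Apply this on the first half of $[r,t]$, and (24) on the second half.

(ii) The pointwise bounds on $p$ are (3). The comparison principle for (4) gives $e^{-\eta}\le m\le e^\eta$.

On a dyadic frequency annulus of size $2^j$, the heat semigroup has $L^\infty$ norm at most $Ce^{-c4^j\tau}$ [13, Lemma 2.4]. Integrating in time gives, for $t-r\le1$,
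$$\Big\|\int_r^te^{(t-\sigma)\Delta}F(\sigma)\,d\sigma\Big\|_{\mathcal Z^{\alpha+2}}\le C\sup_\sigma\|F(\sigma)\|_{\mathcal Z^\alpha}.$$
It follows that a solution of (23) with $z(r)=0$ satisfies
$$\sup_{r\le t\le r+1}\|z(t)\|_{\mathcal Z^{\alpha+2}}\le C|F|_\alpha,\qquad 0\le\alpha\le\beta.\tag{25}$$
Indeed, for $\alpha=0$, (24) bounds $B\cdot\nabla z+Vz$ in $L^\infty$. If (25) holds for some $\alpha$, then $B\cdot\nabla z+Vz$ is bounded in $C^{\min(\alpha+1/2,\beta)}$. Finitely many such steps cover $[0,\beta]$.

Apply (25) to $z=m-\mathbf 1$, for which $F=g-\nabla\cdot v$. This gives $\|m(t)-\mathbf 1\|_{\mathcal Z^s}\le C\eta$. Next apply it to $z=\vartheta(t)p$, where $\vartheta$ is a smooth cutoff vanishing before $T-\frac34$, so that $F=\vartheta'p$. Starting from (3) and using finitely many nested cutoffs, we bound $p$ in $\mathcal Z^s$ on $[T-\frac12,T]$.

For $z=p$ or $z=m$, the function $\partial_tz-\Delta z$ is now bounded, and $z(t)$ is bounded in $C^{3/2}$. Duhamel's formula between two times gives
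$$\|z(t)-z(r)\|_{L^\infty}\le C|t-r|^{1/2},\qquad \|\nabla z(t)-\nabla z(r)\|_{L^\infty}\le C|t-r|^{1/4}.$$
The statements about $f=m/p$ follow from these bounds and Appendix A.

(iii) Apply (24) with $q=\infty$ and $r=T-\frac12$ to $z=p-\bar p$. Here $z(r)=0$ and $F=-(v-\bar v)\cdot\nabla\bar p-(\nabla\cdot v-g)\bar p$. ∎
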